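# The Price of Adaptivity in Entrywise Linear Regression: Minimax Rates for Symmetric Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive data collection can inflate the error in a single regression coefficient by a factor of $\sqrt d$, where $d$ is the dimension. In many experiments, however, the covariates come from a restricted set, such as comparisons between two items or between two teams. In this paper, we determine how the price of adaptivity depends on this set. For permutation-invariant sets of covariates with at most $d/4$ nonzero entries, the minimax error is $\sqrt{(1+\eta d)/\lambda}$ up to logarithmic factors. Here $\lambda$ is a lower bound on the eigenvalues of the design, and $\eta\in[0,1]$ is an explicit measure of imbalance. Least squares attains this rate, and knowledge of the sampling policy does not improve it.

## I. Introduction

Sequential experiments choose each measurement in light of earlier outcomes. Consider a linear model with $d$ coefficients whose Gram matrix satisfies $V\succeq\lambda I$. Under a fixed design, least squares estimates each coefficient with error of order $1/\sqrt\lambda$. Under an adaptive design, the general guarantee is only $\sqrt{d/\lambda}$, up to logarithmic factors [1], [2].

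The factor $\sqrt d$ cannot be removed in general [3]–[5]. These lower bounds, however, are free to choose their covariates. In applications, the available measurements, or *actions*, are prescribed. One may observe a difference of two coefficients, a sum of three, or the margin between two teams. It has remained unclear which action sets incur the factor $\sqrt d$, and whether intermediate prices occur.

We answer this question for action sets that treat all coordinates alike. Our contributions are the following.

1. We define the *imbalance* $\eta\in[0,1]$ of an action set. Under any adaptive policy, least squares has $\ell_\infty$ error $\tilde O(\sqrt{(1+\eta d)/\lambda})$, where $\tilde O$ hides logarithms of the dimension and the condition number.
2. We prove a matching lower bound for every permutation-invariant set of actions with at most $d/4$ nonzero entries. It concerns a single coordinate and holds for all estimators, even those that know the policy. In particular, the permutations of any one such action with three or more nonzero entries incur the full factor $\sqrt d$.
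3. We show that good conditioning does not remove the price. For three-sparse actions and a large constant condition number $\kappa$, the price is $d^{1/2-\Theta(1/\sqrt\kappa)}$.

**Related works on adaptive regression:** Lai and Wei [1] established the consistency of least squares under adaptive designs, and Abbasi-Yadkori et al. [2] gave the standard finite-sample bound. Vakili et al. [6] asked whether its dimension factor is needed for pointwise intervals. Lattimore [4] showed that it is needed in continuous time. Khamaru et al. [3] and Lin et al. [5] proved minimax lower bounds for a single direction, with no prescribed action set. The positive results in [5] assume that most coordinates of the covariates are non-adaptive. We allow every coordinate to be adaptive and restrict only the shape of an action.

**Related works on comparison designs:** Entrywise bounds for the Bradley–Terry model on fixed or semi-random graphs appear in [7]–[10]. The closest result is that of Yang and Ma [11]. They obtain a rate of order $1/\sqrt\lambda$, up to logarithmic and dynamic-range factors, with $\lambda$ the algebraic connectivity. They also allow an adversary to add comparisons after seeing the initial outcomes. These works treat binary responses and actions $e_i-e_j$, which have imbalance zero. We treat linear responses and the whole range of imbalances.

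**Related techniques:** Our upper bound combines the level-set method of De Giorgi and Stampacchia [12] with a sign-preserving decomposition in the spirit of Rockafellar [13]. Building general linear relations from short equations is familiar from the hardness reductions of Kyng and Zhang [14]. For well-conditioned designs, we use polynomial approximation of the inverse, as in Demko et al. [15]. We also use a prior on an error-correcting code, a device that Elder [16] applied in Bayesian adaptive data analysis.

## II. Preliminaries

### A. Adaptive linear regression

Coordinates are indexed by $0,1,\dots,d$. We fix $\theta_0=0$, so that comparison models are identifiable, and the unknown parameter is $\theta\in\mathbb R^d$. An action set $\mathcal X$ is a set of nonzero vectors in $[-1,1]^{d+1}$. It is *symmetric* if it is invariant under all permutations of the coordinates. Coordinate $0$ is dropped when we form inner products and matrices.

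At time $t$, a policy chooses $x_t\in\mathcal X$ from the past and observes
$$y_t=x_t^\top\theta+\varepsilon_t,$$
where $\varepsilon_t\sim N(0,1)$ is independent of the past and of $x_t$. At time $n$, let
$$V=\sum_{t\le n}x_tx_t^\top,\qquad \xi=\sum_{t\le n}x_t\varepsilon_t .$$
The least squares estimator satisfies $V(\hat\theta-\theta)=\xi$. We study designs for which
$$\lambda I\preceq V\preceq\kappa\lambda I.\tag{1}$$

Let $\Pi(\mathcal X,\lambda,\kappa)$ be the set of policies that, for every $\theta$, almost surely stop at a time when (1) holds. The minimax error is
$$\mathfrak M(\mathcal X,\lambda,\kappa):=\sup_{\pi\in\Pi(\mathcal X,\lambda,\kappa)}\ \inf_{\tilde\theta_1}\ \sup_{\theta\in\mathbb R^d}\ \mathbb E\,|\tilde\theta_1-\theta_1| .$$
The estimator $\tilde\theta_1$ may depend on the policy. Fixed designs have error at most $1/\sqrt\lambda$, so we call $\sqrt\lambda\,\mathfrak M$ the *price of adaptivity*.

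### B. Imbalance

List the nonzero entries of an action $p$ as $p_1,\dots,p_s$, with $|p_1|\le\dots\le|p_s|$. Define
$$\eta(p):=\begin{cases}0,&s=1,\\ 1-|p_1|/|p_2|,&s=2,\\ 1,&s\ge3,\end{cases}\qquad\quad \eta(\mathcal X):=\sup_{p\in\mathcal X}\eta(p).$$
The actions of imbalance zero are the multiples of $e_i$ and $e_i\pm e_j$. With the convention $\eta(0)=0$, dropping a coordinate never increases the imbalance.

## III. Entrywise Estimation under Adaptive Designs

In this section, we first bound the error of least squares. We then construct a policy that makes the bound tight, and finally consider well-conditioned designs.

### A. Comparison vectors

We compare the error vector with a sequence of sparse vectors. The construction is deterministic, so it applies however the actions were selected.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have imbalance at most $\eta<1$. For every $u\in\mathbb R^d$ and every coordinate $i$, there are levels $|u_i|=\alpha_1\ge\dots\ge\alpha_{d+1}=0$ and vectors $\phi^1,\dots,\phi^d$ such that, for every $k$:*

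1. *$\|\phi^k\|_0\le k$;*
2. *$x_t^\top\phi^k$ lies between $0$ and $x_t^\top u$ for every $t$;*
3. *$\|\phi^k\|_2^2\ge\sum_{l=1}^k(1-\eta)^{2(l-1)}(\alpha_l-\alpha_{k+1})^2$.*

The construction is given in Appendix B.

### B. Concentration inequality for $\xi$

Because the comparison vectors are sparse, we need a noise bound that scales with the size of the support. For $\delta\in(0,1)$, let
$$\beta:=2\log(1+\kappa)+4\log(2d/\delta).$$

**Lemma 2.** *Under any policy, with probability at least $1-\delta$, at every time when (1) holds,*
$$(\phi^\top\xi)^2\le\beta\,\|\phi\|_0\,\phi^\top V\phi\qquad\text{for all }\phi\in\mathbb R^d .$$

The proof is in Appendix D-1.

### C. Error bound for least squares

**Theorem 1.** *Let $\mathcal X$ be any action set and let $\eta=\eta(\mathcal X)$. Under any policy, with probability at least $1-\delta$, at every time when (1) holds,*
$$\|\hat\theta-\theta\|_\infty\le\Big(2\log_2(2d)+7\sqrt{\eta d}\Big)\sqrt{\frac\beta\lambda}.$$

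The proof is in Appendix D-2. It does not use symmetry, and it applies to all conditionally 1-sub-Gaussian noise.

### D. A matching lower bound

Let $\mathcal X$ be symmetric and contain an action $p$ with $s\le d/4$ nonzero entries, each of magnitude at least $1/R$. Throughout this subsection, $d\ge C$ and $\lambda\ge Cd\log d$. Our policy uses only permutations of $p$.

Reserve a *reference set* $\mathcal R$, consisting of coordinate $0$ and $s$ further coordinates, with $1\notin\mathcal R$. To *play a form* such as $p_1u_i+p_2u_j$ means to place the displayed entries of $p$ on the displayed coordinates, and the remaining entries on distinct coordinates of $\mathcal R$. We use three kinds of measurement.

- A *probe* of coordinate $j\notin\mathcal R$ is the form $p_1u_j$.
- For each $r\in\mathcal R\setminus\{0\}$ there are two *calibration actions*. Both place $p_2,\dots,p_s$ on $\mathcal R\setminus\{0,r\}$ in the same way. One places $p_1$ on $r$, and the other places it on $0$.
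- A *link* from $i$ to $j$ is a set of forms whose vanishing forces $u_j=\rho u_i$. If $s=2$, it is the form $p_1u_i+p_2u_j$, and $\rho=-p_1/p_2$. If $s\ge3$, it has two auxiliary coordinates $j',j''$ of its own, $\rho=1/2$, and its forms are
$$p_1u_j+p_2u_{j'},\qquad p_1u_j+p_3u_{j''},\qquad p_1u_i+p_2u_{j'}+p_3u_{j''}.\tag{2}$$

Suppose for now that $\eta(p)d\ge C_0$, for a large absolute constant $C_0$. Put $\zeta=1-|\rho|$, so that $\zeta\ge\eta(p)/2$. Let $K\ge1$ be the least integer with $\rho^{2K}\le1/(\zeta d)$. Then $K\le1+\log(\zeta d)/(2\zeta)\le d/20$. Set
$$M=\lfloor d/20\rfloor,\quad m=\lfloor M/400\rfloor,\quad A=10^{-3}\sqrt{\zeta d/\lambda},\quad \tau=A\rho^K,\quad \omega=\frac1{10\sqrt{\lambda d}},$$
$$N=\lfloor(p_1\tau)^{-2}\rfloor,\qquad N_0=\lceil4\lambda/p_1^2\rceil,\qquad H=\lceil d^8R^8\lambda\rceil .$$

Outside $\mathcal R$, reserve the following disjoint sets of coordinates:

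- $M$ *candidates*, and one *key* for each candidate;
- a *chain* $i_0=1,i_1,\dots,i_{K-1}$;
- if $s\ge3$, auxiliary coordinates for $K-1$ chain links and $m$ terminal links.

Together with $\mathcal R$, these use fewer than $d$ coordinates.

---

**Algorithm 1: The hard sampling policy**

1. Play every calibration action $H$ times.
2. For each candidate:
   - Probe it repeatedly, and let $S_t$ be the sum of its first $t$ responses. Stop at the first $t\in[N,2N]$ with $|p_1\tau S_t|\le1/(10\sqrt d)$, and call the candidate *tied*. If there is no such $t$, stop at $2N$.
   - Probe its key $N_0$ times.
   - If the candidate is tied, probe its key $H$ more times. *Accept* the candidate if these $H$ responses have a sum with the same sign as $p_1$.
3. If at least $m$ candidates are accepted, link $i_{k-1}$ to $i_k$ for $1\le k<K$, and link $i_{K-1}$ to each of the first $m$ accepted candidates. Play every form of these links $H$ times.
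4. Probe $N_0$ times every coordinate outside $\mathcal R$ that has not yet appeared in an action.

---

**Lemma 3.** *For every sequence of responses, Algorithm 1 satisfies (1) with $\kappa=(dR)^{11}$.*

The proof is in Appendix D-3.

We next define a prior. Let $v$ be the vector supported on the linked coordinates that has $v_1=1$ and annihilates every link. Thus $v_{i_k}=\rho^k$, and $v_j=\rho^K$ at each linked candidate. The values of $v$ on the chain and the auxiliary coordinates do not depend on which candidates are linked.

Draw independent uniform signs $b$ and $a_j$, one $a_j$ for each candidate. Set

- $\theta=bAv$ on the chain and the auxiliary coordinates;
- $\theta_j=ba_j\tau$ at candidate $j$, and the value $a_j\omega$ at its key;
- $\theta=0$ elsewhere.

In particular, $\theta_1=bA$. The probes of a tied candidate contribute fully to $V$, although their outcomes favor neither sign. Its key can therefore be read without revealing $b$.

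**Lemma 4.** *Under this prior, every guess of $b$ from the data of Algorithm 1 is wrong with probability at least $1/3$.*

The proof is in Appendix D-4. The two lemmas lead to the following result, which holds for every value of $\eta(p)$.

**Theorem 2.** *Let $d\ge C$ and $\lambda\ge Cd\log d$. Let $\mathcal X$ be symmetric and contain an action $p$ with at most $d/4$ nonzero entries, each of magnitude at least $1/R$. There is a policy in $\Pi(\mathcal X,\lambda,(dR)^{11})$ under which every estimator satisfies*
$$\sup_{\theta\in[-1,1]^d}\mathbb P\left[|\tilde\theta_1-\theta_1|\ge c\sqrt{\frac{1+\eta(p)d}\lambda}\right]\ge\frac13 .$$
*If every action of $\mathcal X$ satisfies these conditions and $\kappa\ge(dR)^{11}$, then, with $\eta=\eta(\mathcal X)$,*
$$c\sqrt{\frac{1+\eta d}\lambda}\ \le\ \mathfrak M(\mathcal X,\lambda,\kappa)\ \le\ C\Big(\log d+\sqrt{\eta d}\Big)\sqrt{\frac{\log\kappa}\lambda}.$$

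The proof is in Appendix D-5. Since $(V^{-1})_{11}\le1/\lambda$, the error also exceeds the nominal standard error by a factor of order at least $\sqrt{1+\eta d}$.

### E. Well-conditioned designs

The policy above has a polynomial condition number. The next theorem quantifies how much a smaller one helps. Let $\mathcal X_{s,R}$ be the set of all actions with at most $s$ nonzero entries, each of magnitude in $[1/R,1]$.

**Theorem 3.** *(a) Let $\kappa\ge2$. Under any policy on $\mathcal X_{s,R}$, with probability at least $1-\delta$, at every time when (1) holds,*
$$\|\hat\theta-\theta\|_\infty\le4\sqrt{\frac{\beta\kappa}\lambda}\;d^{\frac12-\frac1{2\sqrt\kappa\,\log(15sR)}} .$$
*(b) If $d\ge C$, $\kappa\ge C$ and $\lambda\ge C\log d$, then*
$$\mathfrak M(\mathcal X_{3,2},\lambda,\kappa)\ge\frac c{\sqrt{\kappa\lambda}}\;d^{\frac12-\frac C{\sqrt\kappa}} .$$

The proof is in Appendix D-6. For large fixed $\kappa$ and $d\to\infty$, the price on $\mathcal X_{3,2}$ is therefore $d^{1/2-\Theta(1/\sqrt\kappa)}$. At $\kappa=\log^2d$ it is already at least $c\sqrt d/\log d$.

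## IV. Examples

Table I applies Theorem 2 to several action sets.

| Measurement | Action | $\eta$ | Price from [2] | Minimax price |
|---|---|---|---|---|
| Difference or sum of two | $e_i\pm e_j$ | $0$ | $\tilde O(\sqrt d)$ | $\tilde\Theta(1)$ |
| Discounted difference, $\gamma\in[\frac12,1]$ | $e_i-\gamma e_j$ | $1-\gamma$ | $\tilde O(\sqrt d)$ | $\tilde\Theta\big(\sqrt{1+(1-\gamma)d}\big)$ |
| Sum of three | $e_i+e_j+e_k$ | $1$ | $\tilde O(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ |
| Two against two | $e_i+e_j-e_k-e_l$ | $1$ | $\tilde O(\sqrt d)$ | $\tilde\Theta(\sqrt d)$ |

*Table I. The price of adaptivity under the conditions of Theorem 2.*

Taking $1-\gamma=\frac12d^{2a-1}$ in the second row gives the price $\tilde\Theta(d^{a})$. Every exponent $a\in[0,1/2]$ therefore occurs.

The first and last rows concern ratings from score margins. To rate every player within $\epsilon$ under arbitrary matchmaking, singles matches require only $\lambda=\tilde O(1/\epsilon^2)$. For $\epsilon\le c/\sqrt{\log d}$, doubles matches can leave an error of $\epsilon$ when $\lambda$ is of order $d/\epsilon^2$, whichever rating method is used.

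## V. Conclusion

We have shown that one parameter, the imbalance, determines the price of adaptivity for symmetric action sets, and that least squares is minimax optimal up to logarithmic factors. These logarithmic factors remain open. Theorem 2 also requires $\lambda\ge Cd\log d$ and supports of size at most $d/4$. Further directions include dense or asymmetric action sets, and generalized linear models.

## Appendix A. Notations

The vector $e_i$ is the $i$-th standard basis vector, and $\|u\|_0$ is the number of nonzero entries of $u$. For a matrix $G$, we write $\|u\|_G=(u^\top Gu)^{1/2}$, $\|G\|_2$ for the spectral norm, and $\|G\|_\infty$ for the largest absolute row sum. The symbols $c$ and $C$ denote small and large positive absolute constants, which may change from line to line.

## Appendix B. Construction of the Comparison Vectors

**Proof of Lemma 1.** If $u_i=0$, take all levels and vectors to be zero. Otherwise, start from $\psi^0=u$, $j_1=i$ and $\alpha_1=|u_i|$.

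At step $k$, let $J_k=\{j_1,\dots,j_k\}$. Call $x_t$ *crossing* if its support consists of one coordinate $j\in J_k$ and one coordinate $j'\notin J_k$. Let $g_k$ be the least $g\in[0,1]$ such that
$$g\,|x_{t,j}\psi^{k-1}_j|\ge|x_{t,j'}\psi^{k-1}_{j'}|\qquad\text{for every crossing }x_t.\tag{3}$$
If there is no such $g$, put $g_k=1$. Obtain $\psi^k$ by multiplying the entries of $\psi^{k-1}$ on $J_k$ by $g_k$, and set
$$\alpha_{k+1}=g_k\alpha_k,\qquad \phi^k=u-\psi^k .$$

If $g_k=0$, stop, and set $\phi^l=\phi^k$ and $\alpha_{l+1}=0$ for all $l>k$.

If $g_k>0$, then some inequality in (3) is tight or violated at $g=g_k$. Choose such an inequality and put $j_{k+1}=j'$. Since $|x_{t,j}|/|x_{t,j'}|\ge1-\eta$,
$$|u_{j_{k+1}}|=|\psi^k_{j'}|\ge(1-\eta)|\psi^k_j|\qquad\text{for some }j\in J_k.\tag{4}$$
No vector is crossing when $k=d$, so the construction stops by step $d$.

*Property 1.* Up to the last step, $\phi^k$ is supported on $J_k$. Afterwards it does not change.

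*Property 2.* We claim that $x_t^\top\psi^k$ lies between $0$ and $x_t^\top\psi^{k-1}$. This is clear if $g_k=1$, or if the support of $x_t$ lies inside $J_k$ or outside $J_k$. Since $\eta<1$, every support has size at most two, so the remaining case is that $x_t$ is crossing and (3) holds at $g_k$.

Write $z=x_{t,j}\psi_j^{k-1}$ and $z'=x_{t,j'}\psi^{k-1}_{j'}$. After a common change of sign, assume $z\ge0$. Then (3) gives $0\le g_kz+z'\le z+z'$, which proves the claim. By induction, $x_t^\top\psi^k$ lies between $0$ and $x_t^\top u$. Hence so does $x_t^\top\phi^k=x_t^\top u-x_t^\top\psi^k$.

*Property 3.* For each selected coordinate $j_l$, put $r_l=|u_{j_l}|/\alpha_l$. From step $l$ onward, coordinates $j_l$ and $i$ are multiplied by the same factors. Thus, for $l\le k$,
$$|\psi^k_{j_l}|=r_l\alpha_{k+1},\qquad|\phi^k_{j_l}|=r_l(\alpha_l-\alpha_{k+1}).$$
We have $r_1=1$, and (4) gives $r_{k+1}\ge(1-\eta)\min_{l\le k}r_l$. Therefore $r_l\ge(1-\eta)^{l-1}$, which proves the property up to the last step. After that step, the additional terms in the sum are zero. ∎

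## Appendix C. Technical Lemmas

**Lemma 5** (Theorem 1 in [2]). *Let $z_t\in\mathbb R^k$ be predictable, let $\varepsilon_t$ be adapted and conditionally 1-sub-Gaussian, and let $G_n=\sum_{t\le n}z_tz_t^\top$. For fixed $\lambda>0$, with probability at least $1-\delta$, for all $n$,*
$$\Big\|\sum_{t\le n}z_t\varepsilon_t\Big\|^2_{(\lambda I+G_n)^{-1}}\le\log\det(I+G_n/\lambda)+2\log(1/\delta).$$

**Lemma 6** (Le Cam, Pinsker and Fano; see Chapter 2 of [17]). *Every test between two equally likely laws $P,Q$ errs with probability at least $(1-\mathrm{TV}(P,Q))/2$. Moreover,*
$$\mathrm{TV}(P,Q)^2\le2\Big(1-\int\sqrt{dP\,dQ}\Big),\qquad\mathrm{TV}(P,Q)^2\le\tfrac12\mathrm{KL}(P\|Q).$$
*If $z$ is uniform on a finite set $\mathcal C$, every guess of $z$ from data $Y$ is correct with probability at most $(I(z;Y)+\log2)/\log|\mathcal C|$.*

## Appendix D. Omitted Proofs

### 1. Proof of Lemma 2

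For each nonempty $J\subseteq\{1,\dots,d\}$, apply Lemma 5 to the restrictions of the actions to $J$, with failure probability $\delta(2d)^{-|J|}$. These probabilities sum to at most $\delta$. Outside the failure events, (1) implies
$$\|\xi_J\|^2_{(\lambda I+V_{JJ})^{-1}}\le|J|\big(\log(1+\kappa)+2\log(2d/\delta)\big)=\beta|J|/2 .$$
Take $J$ to be the support of $\phi$. The claim follows from the Cauchy–Schwarz inequality and $\phi^\top(\lambda I+V)\phi\le2\phi^\top V\phi$. ∎

### 2. Proof of Theorem 1

Work on the event of Lemma 2, and let $u=\hat\theta-\theta$. Suppose that $x_t^\top\phi$ lies between $0$ and $x_t^\top u$ for all $t$. Then
$$\phi^\top V\phi\le\phi^\top Vu=\phi^\top\xi\le\sqrt{\beta\|\phi\|_0\,\phi^\top V\phi},$$
and therefore
$$\lambda\|\phi\|_2^2\le\beta\|\phi\|_0.\tag{5}$$
If $\eta=1$, taking $\phi=u$ proves the theorem.

If $\eta<1$, fix $i$ and apply Lemma 1, with $\alpha_l=0$ for all $l>d$. Let $q=(1-\eta)^2$ and $G_k=\sum_{l=0}^{k-1}q^l$. Since $G_k\ge kq^k=k(1-(1-q)G_k)$, we have $G_k\ge k/(1+2\eta k)$.

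For $k\le d$, apply (5) to $\phi^{\min\{2k-1,d\}}$ and keep the first $k$ terms in Property 3. This gives
$$\lambda\,G_k\,(\alpha_k-\alpha_{2k})^2\le2\beta k,\qquad\text{so}\qquad\alpha_k-\alpha_{2k}\le\sqrt{2\beta/\lambda}\,\big(1+\sqrt{2\eta k}\big).$$
Sum over the powers of two $k\le d$. There are at most $\log_2(2d)$ of them, and their square roots sum to at most $3.5\sqrt d$. The left-hand sides sum to $\alpha_1=|u_i|$. ∎

### 3. Proof of Lemma 3

The minimality of $K$ and $|\rho|\ge1/(2R)$ give $1/(4R^2)\le\zeta d\rho^{2K}\le1$. Hence $10^{-6}/(4R^2\lambda)\le\tau^2\le10^{-6}/\lambda$, and
$$Np_1^2\ge\frac1{2\tau^2}\ge4\lambda,\qquad4\lambda\le N_0p_1^2\le5\lambda,\qquad\max\{N,N_0\}\le CR^4\lambda.\tag{6}$$
The policy plays at most $CdH$ actions, each of squared norm at most $d$. Thus $\|V\|_2\le Cd^2H\le(dR)^{11}\lambda$.

For the lower bound, fix $u\in\mathbb R^d$ and put $E=u^\top Vu$ and $h=\sqrt{E/H}$. Let $\mathcal L$ be the set of coordinates in the forms of Step 3, which is empty if no links are played. Define $\tilde u$ to equal $0$ on $\mathcal R$, $u_1v$ on $\mathcal L$, and $u$ elsewhere.

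*Step 1: $u$ is close to $\tilde u$.* Every action played $H$ times has $|x^\top u|\le h$. Subtracting two calibration actions gives $|u_r|\le2Rh$ for $r\in\mathcal R$. Each link form therefore has absolute value at most $h+2(s-1)Rh\le dRh$ at $u$.

It follows that a link from $i$ to $j$ satisfies
$$|u_j-\rho u_i|\le\tfrac32dR^2h.$$
For $s\ge3$, this is obtained by subtracting the first two forms in (2) from the third. In that case we also have $|u_{j'}+(p_1/p_2)u_j|\le dR^2h$, and likewise for $j''$.

The factors $|\rho|$, $|p_1/p_2|$ and $|p_1/p_3|$ are at most one, and every linked coordinate is reached from coordinate $1$ through at most $K$ links. Since $\frac32K+1\le d$, we obtain $\|u-\tilde u\|_\infty\le d^2R^2h$. Hence
$$\|u-\tilde u\|_2^2\le d^5R^4E/H.\tag{7}$$

*Step 2: the probes control $\tilde u$.* Let $V'\preceq V$ be the Gram matrix of the first $N$ probes of each candidate, the first $N_0$ probes of each key, and the probes of Step 4. By (6), $\|V'\|_2\le Cd^2R^4\lambda$. Each $j\notin\mathcal L\cup\mathcal R$ contributes at least $4\lambda\tilde u_j^2$ to $\tilde u^\top V'\tilde u$.

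Suppose that links are played. The auxiliary entries of $v$ are no larger in magnitude than the entry at the end of their link, so
$$\|v\|_2^2\le3\Big(\sum_{k<K}\rho^{2k}+m\rho^{2K}\Big)\le6/\zeta .$$
Since $m\ge10^{-4}d$, the linked candidates contribute
$$mNp_1^2\rho^{2K}u_1^2\ge\frac m{2A^2}u_1^2\ge\frac{50\lambda}\zeta u_1^2\ge4\lambda\|u_1v\|_2^2 .$$
Thus $\|\tilde u\|_{V'}\ge2\sqrt\lambda\|\tilde u\|_2$, whether or not links are played.

*Step 3: conclusion.* By the triangle inequality and (7),
$$2\sqrt\lambda\|u\|_2\le\|u\|_{V'}+\big(\|V'\|_2^{1/2}+2\sqrt\lambda\big)\|u-\tilde u\|_2\le\sqrt E+\sqrt{Cd^7R^8\lambda E/H}\le2\sqrt E .$$
Therefore $V\succeq\lambda I$. ∎

### 4. Proof of Lemma 4

*Step 1: ties are frequent.* Condition on the signs and consider one candidate, with its probes continued to time $2N$. By symmetry, assume that its responses have mean $g=|p_1\tau|$. Since $g\sqrt N\le1$,
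$$\mathbb P\big[0\le S_N\le\sqrt N\big]\ge0.34,\qquad\mathbb P\big[S_{2N}-S_N\le-\sqrt N\big]\ge0.022 .$$
These events are independent, so $S_N\ge0\ge S_{2N}$ with probability at least $0.0074$.

A tie requires $|S_t|\le w$, where $w=1/(10g\sqrt d)\ge\sqrt{N/d}/10$. The probability that one of the last $N$ responses exceeds $w$ in magnitude is at most $2Ne^{-(w-1)^2/2}$. This is below $0.0005$, because $N\ge\lambda\ge Cd\log d$. A walk that crosses zero with steps of size at most $w$ visits $[-w,w]$. Hence each candidate is tied with probability at least $1/150$.

*Step 2: the links carry no signal.* Given $b$, the events that candidate $j$ is tied and has $a_j=1$ are independent, each with probability at least $1/300$. By Hoeffding's inequality, at least $m$ of them occur except with probability $e^{-cd}$. The probability that some key is misread in the acceptance test is at most $Me^{-Hp_1^2\omega^2/2}\le de^{-d^7/200}$.

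Thus, with probability at least $0.9$, links are played and every linked candidate has $a_j=1$. On this event, $\theta=bAv$ on the linked coordinates. Every action in Steps 1, 3 and 4 of the algorithm then has mean zero.

*Step 3: the probes reveal little about $b$.* Let $D_j$ consist of all responses to candidate $j$ and its key. Let $L$ be $p_1\tau$ times the sum of the candidate's responses, and let $W$ be $p_1\omega$ times the sum of the key's responses.

The stopping rules depend only on $D_j$. The likelihood of $D_j$ is therefore $\exp(ba_jL+a_jW)$ times a factor free of the signs. After averaging over $a_j$, the log-likelihood ratio of $b=1$ to $b=-1$ is
$$\ell=\log\cosh(W+L)-\log\cosh(W-L).$$
Since $\log\cosh$ is even and 1-Lipschitz, $|\ell|\le2\min\{|L|,|W|\}$.

If the candidate is tied, then $L^2\le1/(100d)$. Otherwise, $W$ equals the contribution $W_0$ of the first $N_0$ probes of the key. Given the signs, $W_0\sim N(\pm\sigma^2,\sigma^2)$ with $\sigma^2=N_0p_1^2\omega^2\le1/(20d)$. Hence
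$$\mathbb E\ell^2\le4\Big(\frac1{100d}+\mathbb EW_0^2\Big)\le\frac{0.44}d .$$

Let $P_\pm$ be the laws of $D_j$ given $b=\pm1$. With the expectation taken under their equal mixture,
$$\int\sqrt{dP_+dP_-}=\mathbb E\frac1{\cosh(\ell/2)}\ge1-\frac{\mathbb E\ell^2}8\ge1-\frac{0.055}d .$$
The $M\le d/20$ blocks $D_j$ are independent given $b$. The corresponding integral for their joint laws is thus at least $1-0.003$. By Lemma 6, the total variation distance between the joint laws is at most $0.1$.

*Step 4: conclusion.* Consider a surrogate experiment in which the responses in Steps 1, 3 and 4 of the algorithm are replaced by their noise terms. Its data are a function of the blocks $D_j$ and independent noise. Every guess of $b$ from these data errs with probability at least $0.45$. The surrogate and true data coincide with probability at least $0.9$, so the true error probability is at least $0.35$. ∎

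### 5. Proof of Theorem 2

Suppose that $\eta(p)d\ge C_0$, and use Algorithm 1. It belongs to the required class by Lemma 3, and the prior is supported on $[-1,1]^d$. Guess $b$ by the sign of $\tilde\theta_1$. A wrong guess implies
$$|\tilde\theta_1-\theta_1|\ge A\ge c\sqrt{(1+\eta(p)d)/\lambda},$$
so Lemma 4 gives the claim.

Suppose that $\eta(p)d<C_0$, and run only Steps 1 and 4 of the algorithm. The proof of Lemma 3 applies with no candidates and $\mathcal L=\emptyset$. The data laws under $\theta=\pm e_1/(10\sqrt\lambda)$ have divergence $2N_0p_1^2/(100\lambda)\le0.1$. By Lemma 6, for one of these parameters the error is at least $1/(10\sqrt\lambda)$ with probability at least $1/3$.

For the lower bound on $\mathfrak M$, choose $p$ with $\eta(p)\ge\eta(\mathcal X)/2$. For the upper bound, integrate the tail bound of Theorem 1 and use $\kappa\ge d$. ∎

### 6. Proof of Theorem 3

**Part (a).** For every row $i$,
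$$\sum_j|V_{ij}|\le s\sum_t|x_{t,i}|\le sR\,V_{ii}\le sR\kappa\lambda .$$
Let $Y=((\kappa+1)\lambda I-2V)/((\kappa-1)\lambda)$. Then $\|Y\|_2\le1$ and $\|Y\|_\infty\le7sR$. The generating function of the Chebyshev polynomials $T_k$ gives
$$V^{-1}=\frac1{\lambda\sqrt\kappa}\Big(I+2\sum_{k\ge1}q^kT_k(Y)\Big),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa}.$$

The recurrence $T_{k+1}(Y)=2YT_k(Y)-T_{k-1}(Y)$ gives $\|T_k(Y)\|_\infty\le(15sR)^k$. We also have $\|T_k(Y)\|_\infty\le\sqrt d\,\|T_k(Y)\|_2\le\sqrt d$. Take the geometric mean of these bounds with weights $\vartheta=1/(\sqrt\kappa\log(15sR))$ and $1-\vartheta$. This yields
$$\|V^{-1}\|_\infty\le\frac{2d^{(1-\vartheta)/2}}{\lambda\sqrt\kappa}\sum_{k\ge0}e^{-k/\sqrt\kappa}\le\frac{4d^{(1-\vartheta)/2}}\lambda .$$
Lemma 2 with $\phi=e_j$ gives $\|\xi\|_\infty\le\sqrt{\beta\kappa\lambda}$. Multiplying the two bounds proves (a).

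**Part (b).** All parameters in this part are defined anew. Set
$$C_1=8000,\quad\zeta=\sqrt{8(C_1+1)/\kappa}\le\tfrac14,\quad\rho=\frac{1-\zeta}{\sqrt2},\quad N=\lceil\lambda/\zeta^2\rceil,\quad\tau=\frac1{\sqrt{1000N}}.$$
Let $D$ be the largest integer with $2^{D+2}\le d$. Reserve $M=2^{D+1}$ candidates and $2^D-1$ internal coordinates, the latter including coordinate $1$.

Let $\mathcal C\subset\{\pm1\}^M$ be a maximal set of zero-sum vectors with pairwise Hamming distance at least $M/4$. There are at least $2^M/(M+1)$ zero-sum vectors, and a ball of radius $M/4$ has at most $2^Me^{-M/8}$ points. Hence $\log|\mathcal C|\ge M/10$ for large $d$.

Under the prior, the candidates equal $\tau z$, with $z$ uniform on $\mathcal C$. The internal coordinates are independent $N(0,\sigma^2)$ variables, with $\sigma$ chosen below. All other coordinates vanish.

*The policy.* Play $e_j$ cyclically over the candidates. Let $T$ be the first time at which some codeword $z^\circ$ has posterior probability at least $1/3$. Stop this phase at time $\min\{T,C_1NM\}$. Call the phase *successful* if $NM\le T\le C_1NM$ and the posterior probability of $z^\circ$ is at most $2/3$.

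If the phase fails, play each of $e_1,\dots,e_d$ a further $N$ times.

If it succeeds, form a complete binary tree of depth $D$. Its leaves are $J=\{j:z_j^\circ=1\}$, its other nodes are the internal coordinates, and its root is coordinate $1$. For each internal node $w$ with children $w',w''$, play $e_w-\rho e_{w'}-\rho e_{w''}$ exactly $N$ times. Also play $e_j$ exactly $N$ times for each unreserved coordinate. All these actions lie in $\mathcal X_{3,2}$.

*The design satisfies (1).* After a success, the distinct actions are the rows of a square matrix $I-U$. The rows of $U$ have disjoint supports, so $\|U\|_2=\sqrt2\rho=1-\zeta$. After a failure, they are the rows of $I$. In both cases, each row is played between $N$ and $(C_1+1)N$ times. Therefore
$$\lambda I\preceq\zeta^2NI\preceq V\preceq4(C_1+1)NI\preceq\kappa\lambda I .$$

*The phase succeeds with probability at least $0.9$.* Imagine that the cyclic probes continue indefinitely. There are three ways to fail.

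- *Stopping early.* The first $NM$ responses carry at most $NM\tau^2/2=M/2000$ nats about $z$. By Fano's inequality, every guess based on them is correct with probability at most $0.01$. Guessing $z^\circ$ when $T\le NM$ is correct with probability at least $\mathbb P[T\le NM]/3$. Thus $\mathbb P[T\le NM]\le0.03$.
- *Stopping late.* At time $C_1NM$, the square root of the likelihood ratio of a false codeword $z'$ to the true one has mean $\exp(-C_1N\tau^2\|z-z'\|_2^2/8)\le e^{-M}$. Except with probability $2^Me^{-M}$, these square roots sum to at most one. The true codeword then has posterior probability at least $1/2$, so $T\le C_1NM$.
- *Overshooting.* A response $y$ multiplies a posterior probability by at most $e^{2\tau|y|}$. This factor is at most $2$ for all of the first $C_1NM$ responses, except with probability $2C_1NMe^{-cN}$. That probability is at most $0.01$, since $N\ge C\log d$.

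*The error is large after a success.* Condition on the data of a successful phase, and let $f(z)=\rho^D\tau\sum_{j\in J}z_j$. Since codewords sum to zero, each $z\ne z^\circ$ has at least $M/8$ negative entries in $J$. Hence
$$f(z^\circ)-f(z)\ge\Delta:=\rho^D\tau M/4=\tfrac\tau2\big(\sqrt2(1-\zeta)\big)^D .$$

Let $\bar y_w$ and $\bar\varepsilon_w$ be the average response and average noise at internal node $w$, and let $|w|$ be its depth. Telescoping down the tree gives
$$\theta_1=f(z)+\sum_w\rho^{|w|}\bar y_w-\sum_w\rho^{|w|}\bar\varepsilon_w.\tag{8}$$
The last sum has variance at most $D/N$, whereas $\Delta^2\ge(9/8)^D/(4000N)$. For large $d$, its magnitude is thus below $\Delta/4$ with probability at least $0.99$.

Given $z$, the vector $\bar y$ is Gaussian with a mean that does not depend on $\sigma$. Its covariance is $\sigma^2GG^\top+I/N$, where $G$ is the invertible triangular block of $I-U$ on the internal coordinates. There are finitely many codewords and trees. We may therefore choose $\sigma$ so large that each of these laws is within total variation $0.01$ of the centered Gaussian with the same covariance. The remaining data of the second phase are independent noise.

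The event $\{z=z^\circ\}$ has conditional probability in $[1/3,2/3]$. Every test of this event therefore errs with conditional probability at least $1/3-0.01$. Consider the test that accepts when
$$\tilde\theta_1-\sum_w\rho^{|w|}\bar y_w>f(z^\circ)-\Delta/2 .$$
By (8), it is correct whenever $|\tilde\theta_1-\theta_1|$ and the noise sum are both below $\Delta/4$ in magnitude. Hence
$$\mathbb P\big[|\tilde\theta_1-\theta_1|\ge\Delta/4\big]\ge0.9\,(1/3-0.02)>1/4 .$$

Finally, $2^D>d/8$, $(1-\zeta)^D\ge d^{-3\zeta}$ and $\tau\ge c/\sqrt{\kappa\lambda}$. Thus $\Delta\ge c\,d^{1/2-C/\sqrt\kappa}/\sqrt{\kappa\lambda}$, which proves (b). ∎
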